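\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[lined,boxed,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{Fitting Variance Components Models\\ in Logarithmically Many MM Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for variance components estimation trade stability and cost per iteration against speed, and their usual guarantees are local. We construct a generalized minorization-maximization (MM) algorithm that avoids this trade. It increases the restricted likelihood on every data set without a line search. With $n$ observations and $m\le n$ components, an iteration takes $O(n^3+mn^2)$ flops, like the existing MM algorithm, plus a nonnegative least squares problem in $m$ unknowns. Suppose the model holds and the effective rank of the design exceeds a constant multiple of $m\ln n$. We prove that, with high probability, the algorithm converges to the global maximum from every starting point and comes within $\varepsilon$ of it in $O(\ln(\kappa n/\varepsilon))$ iterations. Here $\kappa$ is the factor by which the initial covariance matrix misses the true one. The implied constant is absolute, however ill conditioned or collinear the components are and however many of them vanish. Under the same hypotheses, every MM algorithm that separates the parameters, EM included, can require order $\sqrt n$ iterations, and the existing MM algorithm order $n$. The convergence theorem extends to multivariate responses and to a Monte Carlo version that only solves linear systems.
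\end{abstract}

\section{Introduction}

Variance components models are fitted routinely in genetics, agriculture, and medicine, and nearly always by iteration. The user of an iterative method wants to know whether it reaches the maximum of the likelihood and how long it takes. This paper answers both questions for a new algorithm and a broad class of designs.

Consider a normal response $y$ with mean $X\beta$ and covariance matrix
\[
\Omega(\theta)=\sum_{i=1}^m\theta_iV_i ,
\]
where the $V_i$ are known positive semidefinite matrices and the $\theta_i=\sigma_i^2$ are the variance components. Restricted maximum likelihood (REML) replaces $y$ by $B^Ty$ and $V_i$ by $B^TV_iB$, where the columns of $B$ form a basis of the null space of $X^T$. We suppose that this has been done, that the resulting $y$ has length $n\ge2$, and that the resulting $V_i$ are linearly independent. The task is to maximize
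\begin{equation}\label{eq:L}
L(\theta)=-\tfrac12\ln\det\Omega(\theta)-\tfrac12y^T\Omega(\theta)^{-1}y
\end{equation}
over $\Theta=\{\theta\ge0:\Omega(\theta)\succ0\}$. This function is not concave. Likelihoods with several modes occur even in the one-way layout \citep{Gross12}, and in some unbalanced designs the global maximizer is inconsistent \citep{Jiang97}.

Fisher scoring and the average information algorithm \citep{Gilmour95} usually take few iterations, but their steps can lower the likelihood or leave $\Theta$, and scoring costs $O(mn^3)$ flops per iteration. Their speed is understood near the solution in large samples \citep{Anderson73,Osborne92}. The EM algorithm \citep{Dempster77} is stable but slow. \citet{Zhou15} derived an MM algorithm with the stability and cost of EM and better observed speed. They proved that its limit, when it exists, is a Karush-Kuhn-Tucker (KKT) point. That result neither identifies the limit as the global maximum nor bounds the number of iterations. General MM theory supplies linear rates under strong convexity, and these rates deteriorate with the conditioning of the problem \citep{Lange21}. The closest global result we know is due to \citet{Zwiernik17}. Given a number of independent replicates that is a large multiple of the dimension, they show that the likelihood is concave with high probability on a region containing its maximum and a computable starting point. Their argument needs a nonsingular sample covariance matrix, which a single response vector does not provide.

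In this paper we derive a minorization of \eqref{eq:L} that does not separate the parameters. It yields an explicit step length that makes both scoring and the average information algorithm monotone. We pair this step length with an information matrix estimated from one simulated response. Theorem~\ref{thm:main}, our main result, shows that the combination finds the global REML estimate from every starting point in logarithmically many iterations. The design enters only through its effective rank, and the number of components can be as large as a constant times $n/\ln n$. Theorem~\ref{thm:lower} shows that no algorithm built on parameter separation has a comparable guarantee. We then treat multivariate responses and samples too large for matrix inversion, and we bound the effective rank for ANOVA and genetic models.

\section{Preliminaries}

\subsection*{Background on MM algorithms}

A surrogate $g(\phi\mid\theta)$ minorizes $L$ at $\theta$ if $g(\phi\mid\theta)\le L(\phi)$ for all $\phi$, with equality at $\phi=\theta$. Any update $\theta^+$ with $g(\theta^+\mid\theta)\ge g(\theta\mid\theta)$ then satisfies $L(\theta^+)\ge L(\theta)$. An MM algorithm maximizes the surrogate, and a generalized MM algorithm merely avoids decreasing it. Throughout, a superscript $+$ marks the next iterate, and $\Omega$ abbreviates $\Omega(\theta)$. With
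\[
q_i=y^T\Omega^{-1}V_i\Omega^{-1}y,\qquad \tau_i=\tr(\Omega^{-1}V_i),
\]
the update of \citet{Zhou15} is
\begin{equation}\label{eq:old}
\theta_i^+=\theta_i\sqrt{q_i/\tau_i}.
\end{equation}
The vector $u=q-\tau$ equals $2\nabla L(\theta)$. A point $\theta\in\Theta$ is a KKT point when $u^T(\phi-\theta)\le0$ for all $\phi\ge0$.

\subsection*{Local norms and effective rank}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Fix $\theta\in\Theta$ and let $\Omega=GG^T$ be the Cholesky decomposition. For any $h\in\R^m$ put $\Omega(h)=\sum_ih_iV_i$ and
\[
W(h)=G^{-1}\Omega(h)G^{-T},\qquad |h|_\theta=\|W(h)\|_F,\qquad \|h\|_\theta=\|W(h)\| .
\]
Thus $W(\theta)=I$, and $\|h\|_\theta\le\alpha$ means $-\alpha\Omega\preceq\Omega(h)\preceq\alpha\Omega$. For $\alpha>0$,
\begin{equation}\label{eq:compare}
\Omega(\phi)\succeq\alpha\,\Omega(\theta)\quad\text{implies}\quad
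|h|_\phi\le\alpha^{-1}|h|_\theta,\quad \|h\|_\phi\le\alpha^{-1}\|h\|_\theta ,
\end{equation}
because the two versions of $W(h)$ differ by congruence with a matrix of norm at most $\alpha^{-1/2}$. The \emph{effective rank} of the design is
\[
N=\inf_{\theta\in\Theta}\ \inf_{h\ne0}\ \frac{|h|_\theta^2}{\|h\|_\theta^2}.
\]
It lies between $1$ and $n$ and counts the degrees of freedom behind the least replicated contrast of variances. It is not a measure of collinearity, and two nearly identical components can have $N\ge n/2$. \citet{Ekvall25} use the same ratio of norms to bound the error in the normal approximation to the score.

\subsection*{Two tools}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants implied by $O(\cdot)$ are also absolute.

\begin{lemma}\label{lem:tools}
(a) If $z$ is a standard normal vector and $Q$ is a fixed square matrix, then for $v>0$
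\[
\Pr\big(|z^TQz-\tr Q|>v\big)\le2\exp\big[-c\min\{v^2/\|Q\|_F^2,\ v/\|Q\|\}\big].
\]
(b) A list of $S\ge\ell$ real polynomials of degree at most $D$ in $\ell$ variables realizes at most $(8eDS/\ell)^\ell$ sign vectors in $\{-1,0,1\}^S$.
\end{lemma}
\begin{proof}
Part (a) is the Hanson-Wright inequality \citep{Rudelson13}. Part (b) is the theorem of \citet{Warren68} in the form given by \citet{Goldberg95}.
\end{proof}

\section{Univariate response model}

Let $w=G^{-1}y$, and let $\xi\sim N(0,I_n)$ be drawn once, independently of $y$. Define three symmetric $m\times m$ matrices, all functions of $\theta$, by
\[
h^TFk=\tr[W(h)W(k)],\qquad h^TAk=w^TW(h)W(k)w,\qquad h^TMk=\xi^TW(h)W(k)\xi .
\]
Then $F/2$ is the expected information and $A/2$ is the average information. The matrix $M/2$ is the average information of the simulated response $G\xi$, and $M$ is unbiased for $F$ at every $\theta$.

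\begin{lemma}\label{lem:minor}
If $\|h\|_\theta<1$, then
\begin{equation}\label{eq:minor}
2L(\theta+h)\ \ge\ 2L(\theta)+u^Th-\frac{h^TAh}{1-\|h\|_\theta},
\end{equation}
with strict inequality unless $h=0$. Moreover $-2\nabla^2L=2A-F$.
\end{lemma}
\begin{proof}
Write $W=W(h)$. We have $u^Th=w^TWw-\tr W$ and $(I+W)^{-1}=I-W+W^2(I+W)^{-1}$. Hence
\[
2L(\theta+h)-2L(\theta)=u^Th-w^TW^2(I+W)^{-1}w+[\tr W-\ln\det(I+W)].
\]
The bracket is positive unless $W=0$, and $W^2(I+W)^{-1}\preceq W^2/(1-\|W\|)$. Expanding the identity to second order gives the Hessian.
\end{proof}

Half the right side of \eqref{eq:minor}, extended by $-\infty$ when $\|h\|_\theta\ge1$, is our surrogate. As search direction we take the constrained scoring step
\begin{equation}\label{eq:qp}
d=\arg\max_{h:\ \theta+h\ge0}\ \big(u^Th-\tfrac12h^TMh\big).
\end{equation}
Should $M$ be singular, we substitute $F$, which is always positive definite. The solution is characterized by
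\begin{equation}\label{eq:vi}
(u-Md)^T(\phi-\theta-d)\le0\quad\text{for all }\phi\ge0 .
\end{equation}
Hence $d=0$ exactly at KKT points, and the choice $\phi=\theta$ gives $u^Td\ge d^TMd$. The update is
\begin{equation}\label{eq:step}
\theta^+=\theta+sd,\qquad s=\frac1{\gamma+\lambda},\qquad
\gamma=\max\Big\{1,\frac{d^TAd}{u^Td}\Big\},\qquad\lambda=\|d\|_\theta ,
\end{equation}
with $\gamma=1$ when $d=0$. This step length is modeled on the damped Newton step of \citet{Nesterov94}. When $\gamma>1$ it passes the maximum of the surrogate along $d$ and returns the surrogate to its initial level, as in the majorization-equalization updates of \citet{Fevotte11}. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$y$, $V_1,\ldots,V_m$, $\theta\in\Theta$}
\Output{REML estimate $\hat\theta$}
Draw $\xi\sim N(0,I_n)$\;
\Repeat{objective value converges}{
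Cholesky $GG^T\gets\Omega(\theta)$\;
$u_i\gets y^T\Omega^{-1}V_i\Omega^{-1}y-\tr(\Omega^{-1}V_i)$, $\quad i=1,\ldots,m$\;
$M\gets$ Gram matrix of the vectors $G^{-1}V_iG^{-T}\xi$\;
$d\gets$ solution of \eqref{eq:qp}\;
$\theta\gets\theta+sd$ with $s$ from \eqref{eq:step}\;
}
\caption{Generalized MM algorithm for the log-likelihood \eqref{eq:L}.}
\label{alg}
\end{algorithm}

Factoring and inverting $\Omega$ and computing $\lambda$ take $O(n^3)$ flops. Forming $\Omega$, $u$, $M$, and $d^TAd$ takes $O(mn^2)$ flops when $m\le n$. Apart from the nonnegative least squares problem \eqref{eq:qp}, whose size does not involve $n$, an iteration therefore has the same order of cost as \eqref{eq:old}. The next result holds for all data.

\begin{proposition}\label{prop:ascent}
The update \eqref{eq:step} stays in $\Theta$ and strictly increases $L$ unless $\theta$ is a KKT point. Every limit point of the iterates that lies in $\Theta$ and has $M\succ0$ is a KKT point.
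\end{proposition}
\begin{proof}
Since $0<s\le1$, the point $\theta^+$ is a convex combination of $\theta$ and $\theta+d$. Also $1-\|sd\|_\theta=s\gamma>0$, so $\theta^+\in\Theta$. For $d\ne0$, Lemma~\ref{lem:minor} gives
\[
2L(\theta^+)-2L(\theta)>s\,(u^Td-d^TAd/\gamma)\ge0 .
\]
Let $\bar\theta$ be a limit point as described, so that $L(\theta^{(t)})$ increases to $L(\bar\theta)$. If $\bar\theta$ is not a KKT point, then the algorithm map is continuous at $\bar\theta$ and strictly increases $L$ there. Some iterate must then have log-likelihood above $L(\bar\theta)$, a contradiction.
\end{proof}

The proof applies equally with $F$ or a nonsingular $A$ in place of $M$. Thus \eqref{eq:step} also removes the need for step halving in Fisher scoring and in the average information algorithm.

\section{Global convergence of the MM algorithm}

We now bound the number of iterations under two assumptions. In the second, $\eta_0\le1/300$ is a small absolute constant and $C_0$ is a large one. The basic case is $\eta=\eta_0$, and smaller values of $\eta$ give faster convergence.

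\begin{assumption}\label{as:model}
$y\sim N(0,\Omega_*)$, where $\Omega_*=\Omega(\theta_*)$ for some $\theta_*\in\Theta$.
\end{assumption}
\begin{assumption}\label{as:rank}
$0<\eta\le\eta_0$ and $\eta^2N\ge C_0\,m\ln n$.
\end{assumption}

The true parameter may lie on the boundary of the orthant. For $\theta\in\Theta$ let $a$ and $b$ be the smallest numbers in $[1,\infty)$ such that
\[
b^{-1}\Omega_*\preceq\Omega\preceq a\,\Omega_* ,
\]
and let $\kappa$ be the value of $\max\{a,b\}$ at the starting point. The covariance matrix of $w$ is $P=W(\theta_*)$, and $\|P\|\le b$. We measure the distance to the truth by
\begin{equation}\label{eq:x}
x=\|\theta_*-\theta\|_\theta=\|P-I\|=\max\{b-1,\ 1-a^{-1}\},\qquad\text{so that}\quad x\le b\le1+x .
\end{equation}
We abbreviate the norm $|\cdot|_{\theta_*}$ by $|\cdot|_*$.

Our starting point is the identity $\mathrm{E}\,u=F(\theta_*-\theta)$, which expresses the unbiasedness of MINQUE \citep{Rao71}. It says that from any $\theta$, however poor, the scoring direction points on average straight at the truth. The noise in this direction is proportional to $b$ and can be enormous, but the step length \eqref{eq:step} shrinks in proportion. We therefore follow the iterates in the positive semidefinite order instead of following their likelihood values. A related scheme of repeated whitening appears in private covariance estimation \citep{Kamath19}. Four lemmas lead to Theorem~\ref{thm:main}. The first controls the noise on the whole unbounded set $\Theta$; see \citet{Dicker17} for earlier uniform bounds on quadratic forms in variance components estimation.

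\begin{lemma}\label{lem:uniform}
Under Assumptions~\ref{as:model} and~\ref{as:rank}, with probability at least $1-e^{-c\eta^2N}$, the inequalities
\begin{align}
\big|h^T[u-F(\theta_*-\theta)]\big|&\le\eta\sqrt N\,b\,|h|_\theta, \label{eq:E1}\\
\big|h^TAh-\tr[W(h)^2P]\big|&\le\eta\,b\,|h|_\theta^2, \label{eq:E2}\\
\big|h^T(M-F)k\big|&\le\eta\sqrt N\,|h|_\theta\|k\|_\theta\le\eta\,|h|_\theta|k|_\theta \label{eq:E3}
\end{align}
hold simultaneously for all $\theta\in\Theta$ and all $h,k\in\R^m$.
\end{lemma}
\begin{proof}
Put $z=\Omega_*^{-1/2}y$ and $R=b^{-1/2}G^{-1}\Omega_*^{1/2}$. Then $z$ is standard normal, $\|R\|\le1$, $w=b^{1/2}Rz$, and $P=bRR^T$. Call $(\theta,h,k)$ admissible if $\theta\in\Theta$ and $|h|_\theta=\|k\|_\theta=1$. For such a triple the matrix $Q=R^TW(h)W(k)R$ satisfies $\|Q\|_F\le1$ and $\|Q\|\le N^{-1/2}$. We will show that
\begin{equation}\label{eq:Q}
|z^TQz-\tr Q|\le\eta\sqrt N\quad\text{for all admissible triples.}
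\end{equation}
Taking $k=\theta$ gives \eqref{eq:E1}. Taking $k=h/\|h\|_\theta$ and using $\sqrt N\|h\|_\theta\le|h|_\theta$ gives \eqref{eq:E2}. The same argument with $(\xi,I)$ in place of $(z,R)$ gives \eqref{eq:E3}.

Let $\Delta_j$ be the $j$th leading principal minor of $\Omega$, with $\Delta_0=1$. Row $j$ of $G^{-1}$ is the last row of the adjugate of the leading $j\times j$ block of $\Omega$, padded with zeros and divided by $\sqrt{\Delta_{j-1}\Delta_j}$. Regard $b^{-1/2}$ as an extra variable. Each of the $3n^2$ entries of $R$, $W(h)$, and $W(k)$ then has the form $f_1/\sqrt{f_2}$, where $f_1$ and $f_2$ are polynomials in $3m+1$ variables of degrees at most $2n$ and $4n$. For admissible triples $f_2>0$ and the entry lies in $[-1,1]$. The signs of
\[
f_1\qquad\text{and}\qquad n^4f_1^2-j^2f_2,\quad j=1,\ldots,n^2,
\]
locate the entry in an interval of length $n^{-2}$. By Lemma~\ref{lem:tools}(b), these signs divide the admissible triples into at most $n^{Cm}$ nonrandom classes.

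Within a class each of the four factors of $Q$ has spectral norm at most $1$ and varies by at most $1/n$ in that norm. Hence $Q$ varies by at most $4/n$. On the event $\|z\|^2\le2n$, the quantity $z^TQz-\tr Q$ therefore varies by at most $12$, which is less than $\eta\sqrt N/2$ when $C_0$ is large. Apply Lemma~\ref{lem:tools}(a) to $\|z\|^2$ and, with $v=\eta\sqrt N/2$, to one member of each class. The probability that \eqref{eq:Q} fails is at most
\[
2e^{-cn}+2n^{Cm}e^{-c\eta^2N}.
\]
Since $N\le n$, Assumption~\ref{as:rank} yields the claim after $c$ is decreased.
\end{proof}

The next three lemmas are deterministic consequences of \eqref{eq:E1}--\eqref{eq:E3}, which we now take as given. In particular $M\succeq(1-\eta)F\succ0$. For later use we require only that the number $\lambda$ in \eqref{eq:step} satisfy
\begin{equation}\label{eq:bracket}
\|d\|_\theta\le\lambda\le2\|d\|_\theta .
\end{equation}

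\begin{lemma}\label{lem:one}
The error $e=\theta+d-\theta_*$ and the step length satisfy
\[
\|e\|_\theta\le3\eta b,\qquad s\ge\frac1{4b},\qquad 1-s\le3x+9\eta b .
\]
\end{lemma}
\begin{proof}
Let $k=\theta_*-\theta$, so that $d=k+e$ and $\|k\|_\theta=x$. Setting $\phi=\theta_*$ in \eqref{eq:vi} gives $e^TMe\le e^T(u-Mk)$. By \eqref{eq:E1} and \eqref{eq:E3},
\[
(1-\eta)|e|_\theta^2\le e^T(u-Fk)-e^T(M-F)k\le\eta\sqrt N\,(b+x)\,|e|_\theta .
\]
As $x\le b$ and $\sqrt N\|e\|_\theta\le|e|_\theta$, the first claim follows. It implies
\begin{equation}\label{eq:dnorm}
x-3\eta b\le\|d\|_\theta\le x+3\eta b .
\end{equation}
Next, \eqref{eq:E2} gives $d^TAd\le(1+\eta)b|d|_\theta^2$, while $u^Td\ge d^TMd\ge(1-\eta)|d|_\theta^2$. Hence $\gamma\le(1+3\eta)b$ and $s^{-1}\le b+2x+9\eta b$. The remaining claims follow from \eqref{eq:x} and $1-s\le s^{-1}-1$.
\end{proof}

Define the compact convex set
\[
\mathcal B=\{\theta\in\Theta:x\le10\eta\}
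=\Big\{\theta\ge0:\frac{\Omega_*}{1+10\eta}\preceq\Omega(\theta)\preceq\frac{\Omega_*}{1-10\eta}\Big\}.
\]

\begin{lemma}\label{lem:entry}
From any starting point in $\Theta$, the iterates enter $\mathcal B$ within $O(\ln\kappa+\ln\ln\eta^{-1})$ steps and remain there.
\end{lemma}
\begin{proof}
The update can be written as
\begin{equation}\label{eq:mix}
\theta^+=(1-s)\theta+s\theta_*+se .
\end{equation}
Lemma~\ref{lem:one} therefore gives
\begin{equation}\label{eq:sandwich}
(1-s-3s\eta b)\,\Omega+s\,\Omega_*\ \preceq\ \Omega^+\ \preceq\ (1-s+3s\eta b)\,\Omega+s\,\Omega_* .
\end{equation}

Suppose first that $x>0.1$. Then $6\eta b\le(1+x)/50\le x$, so \eqref{eq:dnorm} gives $\lambda\ge3\eta b$. Since $1-s\ge s\lambda$, the coefficient of $\Omega$ on the left of \eqref{eq:sandwich} is nonnegative. Substituting $\Omega\succeq b^{-1}\Omega_*$ and using $3\eta\le0.01$, we obtain
\[
\frac1{b^+}\ge\frac{1-s}{b}+0.99\,s .
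\]
If $b>1.1$, the right side is at least $b^{-1}+0.08s\ge1.02\,b^{-1}$. In this case $b^+\le b/1.02$, while $a^+\le2a$ because $\|sd\|_\theta<1$. If $b\le1.1$, the same inequality gives $b^+\le1.1$. In this case \eqref{eq:x} forces $a^{-1}<0.9$, and $s\ge1/4.4$. The right half of \eqref{eq:sandwich} then yields
\[
\Omega^+\preceq(1-s+0.011s+0.9s)\,a\,\Omega_*\preceq0.98\,a\,\Omega_* ,
\]
so that $a^+\le0.98a$. Thus, as long as $x>0.1$, there are at most $O(1+\ln\kappa)$ steps of the first kind. They leave $\ln a=O(1+\ln\kappa)$ and are followed by at most $O(1+\ln\kappa)$ steps of the second kind.

Now suppose that $x\le0.1$, so that $b\le1.1$. By \eqref{eq:mix} and Lemma~\ref{lem:one},
\[
\|\theta^+-\theta_*\|_\theta\le(3x+9\eta b)\,x+3\eta b\le3x^2+4.3\eta .
\]
Inequality \eqref{eq:dnorm} gives $\|d\|_\theta\le0.12$ and hence $\Omega^+\succeq0.88\,\Omega$. By \eqref{eq:compare},
\[
x^+\le4x^2+5\eta\le\max\{8x^2,10\eta\}.
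\]
Consequently both $\{x\le0.1\}$ and $\mathcal B$ are invariant, and after $j$ further steps $8x\le\max\{0.8^{2^j},80\eta\}$. The iterates reach $\mathcal B$ for some $j=O(\ln\ln\eta^{-1})$.
\end{proof}

\begin{lemma}\label{lem:contract}
The log-likelihood is concave on $\mathcal B$. If $\hat\theta\in\mathcal B$ is a KKT point, then
$|\theta^+-\hat\theta|_*\le C\eta\,|\theta-\hat\theta|_*$ for every $\theta\in\mathcal B$.
\end{lemma}
\begin{proof}
Let $F_*$ be the value of $F$ at $\theta_*$. On $\mathcal B$ we have $\|P-I\|\le10\eta$. By \eqref{eq:compare}, \eqref{eq:E2}, and \eqref{eq:E3}, each of $F$, $A$, $M$, and $2A-F$ lies between $(1-C\eta)F_*$ and $(1+C\eta)F_*$. Concavity follows from Lemma~\ref{lem:minor} when $\eta_0$ is small.

Put $k=\hat\theta-\theta$ and $\hat e=\theta+d-\hat\theta$, and let $\hat u$ be the value of $u$ at $\hat\theta$. The KKT condition gives $\hat u^T\hat e\le0$, and \eqref{eq:vi} with $\phi=\hat\theta$ gives $\hat e^TM\hat e\le\hat e^T(u-Mk)$. Moreover $u-\hat u=Hk$, where $H$ is the average of $2A-F$ along the segment from $\theta$ to $\hat\theta$. Therefore
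\begin{equation}\label{eq:contract}
\hat e^TM\hat e\le\hat e^T(u-\hat u-Mk)=\hat e^T(H-M)k\le C\eta\,|\hat e|_*|k|_* ,
\end{equation}
and so $|\hat e|_*\le C\eta|k|_*$. It remains to note that $\theta^+-\hat\theta=s\hat e-(1-s)k$ and that $1-s\le C\eta$ by Lemma~\ref{lem:one}.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c$ and $C_1$, with $C_1\eta_0\le1/2$, for which the following holds under Assumptions~\ref{as:model} and~\ref{as:rank} with probability at least $1-e^{-c\eta^2N}$. The log-likelihood attains its maximum over $\Theta$ at a point $\hat\theta$, which is its only KKT point. For every starting point $\theta^{(0)}\in\Theta$ there is a $T\le C_1(\ln\kappa+\ln\ln\eta^{-1})$ such that the iterates of Algorithm~\ref{alg} satisfy
\[
|\theta^{(T+j)}-\hat\theta|_*\le\sqrt n\,(C_1\eta)^j,\qquad
L(\hat\theta)-L(\theta^{(T+j)})\le n\,(C_1\eta)^j
\]
for all $j\ge0$. The same is true with $F$ in place of $M$.
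\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{lem:uniform}; inequality \eqref{eq:E3} is trivial if $F$ replaces $M$. Run the algorithm from any one starting point. By Lemma~\ref{lem:entry} the iterates have a limit point $\hat\theta\in\mathcal B$, and by Proposition~\ref{prop:ascent} it is a KKT point. The set $\mathcal B$ has diameter $O(\eta\sqrt n)$ in the norm $|\cdot|_*$. For small $\eta_0$, Lemmas~\ref{lem:entry} and~\ref{lem:contract} now give the first bound for every starting point, with the same $\hat\theta$. For $\theta\in\mathcal B$, concavity and \eqref{eq:E1} give
\[
2L(\hat\theta)-2L(\theta)\le u^T(\hat\theta-\theta)
\le\big(|\theta_*-\theta|_\theta+\eta\sqrt N\,b\big)\,|\hat\theta-\theta|_\theta
\le C\eta\sqrt n\,|\hat\theta-\theta|_* ,
\]
which proves the second bound.

Every point of $\Theta$ thus begins an ascent sequence converging to $\hat\theta$, so $\hat\theta$ is a global maximizer. Every KKT point is a fixed point of the algorithm and must therefore equal $\hat\theta$.
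\end{proof}

Taking $\eta=\eta_0$, we see that $O(\ln(\kappa n/\varepsilon))$ iterations bring the log-likelihood within $\varepsilon\le1$ of its maximum whenever $N\ge Cm\ln n$. For larger $N$, the final contraction factor falls to $O(\sqrt{m\ln n/N})$. No bound is placed on the spectra of the $V_i$, on the smallest eigenvalue of the information matrix, or on the ratios of the variance components.

\section{Comparison with MM and EM}

Call an MM algorithm \emph{separable} if every iteration maximizes a minorizing function of the form $\sum_ig_i(\theta_i)$ over the orthant. The $g_i$ may depend in any way on the data and on past iterates. This class contains EM, the update \eqref{eq:old}, and the hybrid of the two suggested by \citet{Zhou15}. Separation makes the maximization step easy, but it has a price in iterations.

\begin{theorem}\label{thm:lower}
For every large even $n$ there are a model with two positive definite components and $N\ge n/2$, a true parameter, and a starting point with $\kappa\le2$ for which the following holds with probability at least $0.99$. Every separable MM algorithm needs at least $c\sqrt n$ iterations to bring $L$ within $1$ of its maximum, and the update \eqref{eq:old} needs at least $cn$.
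\end{theorem}
\begin{proof}
Let $J=\diag(I_{n/2},-I_{n/2})$, $V_1=I+\rho J$, and $V_2=I-\rho J$, where $\rho=K/\sqrt n$ and $K$ is a large constant. The implied constants below do not depend on $K$ once $n$ is large. Every eigenvalue of $W(h)$ has multiplicity at least $n/2$, so $N\ge n/2$. Take $\theta_*=(1/2,1/2)$ and $\theta^{(0)}=(3/4,1/4)$.

The eigenvalues of $\Omega$ are $\omega_\pm=\theta_1+\theta_2\pm\rho(\theta_1-\theta_2)$. Let $S_\pm$ be the mean squares of the two halves of $y$. For large $K$, Chebyshev's inequality gives $|S_\pm-1|\le\rho/100$ with probability at least $0.99$. On this event the equations $\omega_\pm=S_\pm$ have a solution in $\Theta$, and with $p_\pm=S_\pm/\omega_\pm$,
\[
\max L-L(\theta)=\frac n4\sum_\pm\,(p_\pm-1-\ln p_\pm).
\]
The sum is $O(\rho^2)$ at $\theta^{(0)}$. On the level set $\mathcal S=\{\theta:L(\theta)\ge L(\theta^{(0)})\}$ it follows that $p_\pm$, $\omega_\pm$, and $\theta_1+\theta_2$ all equal $1+O(\rho)$. If $\theta\in\mathcal S$ and $\theta_1-\theta_2\ge1/4$, then one of $|\omega_\pm-S_\pm|$ exceeds $\rho/5$, and $\max L-L(\theta)\ge cK^2>1$. A successful algorithm must therefore reduce $\theta_1-\theta_2$ from $1/2$ to below $1/4$.

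A separable update decreases neither $g_1$ nor $g_2$. By minorization, both $(\theta_1^+,\theta_2)$ and $(\theta_1,\theta_2^+)$ lie in $\mathcal S$ whenever $\theta$ does. Hence each coordinate moves by $O(\rho)$ per iteration, and at least $c/\rho$ iterations are needed.

For the update \eqref{eq:old}, the ratio $q_i/\tau_i$ is an average of $p_+$ and $p_-$ with weights proportional to the two eigenvalues of $\Omega^{-1}V_i$. On $\mathcal S$ these weights are $1/2+O(\rho)$, and $p_+-p_-=O(\rho)$. Thus $q_i/\tau_i=(p_++p_-)/2+O(\rho^2)$ for both $i$, and $\theta_1/\theta_2$ changes by a factor $1+O(\rho^2)$ per iteration. This ratio must fall from $3$ to below $2$, which takes at least $c/\rho^2$ iterations.
\end{proof}

On the same example, Theorem~\ref{thm:main} with $\eta=n^{-1/3}$ shows that Algorithm~\ref{alg} needs $O(\ln\ln n)$ iterations.

\citet{Zhou15} compared \eqref{eq:old} with EM through the average ratio of the curvatures of the two surrogates. An average does not by itself order the local convergence rates, which are spectral radii. Their conclusion is nevertheless correct in the following form, and it includes $m=2$.

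\begin{proposition}
Let $m\ge2$ and let all $V_i$ be positive definite. At any local maximum with positive components, the spectral radius of the differential of \eqref{eq:old} is at most that of the EM map.
\end{proposition}
\begin{proof}
Rescale the $V_i$ so that the maximum occurs at $\mathbf 1$. Then $q=\tau=n\pi$ for a probability vector $\pi$. By Theorem~2 of \citet{Zhou15}, the negative Hessians of the EM and MM surrogates are $\frac n2I$ and $n\diag(\pi)$. Both dominate $-\nabla^2L=\frac n2H\succeq0$, where $H=(2A-F)/n$. The two spectral radii are therefore
\[
1-\min_{v\ne0}\frac{v^THv}{\|v\|^2}\qquad\text{and}\qquad1-\min_{v\ne0}\frac{v^THv}{2\sum_i\pi_iv_i^2}.
\]
Since $A\mathbf 1=q$ and $F\mathbf 1=\tau$, we have $H\mathbf 1=\pi$, so $\mathbf 1$ is a generalized eigenvector of the second problem. Its minimum is thus attained at $v=\mathbf 1$ or at a vector with $\pi^Tv=0$. It suffices to show that $2\sum_i\pi_iv_i^2\le\|v\|^2$ in both cases. In the first this reads $2\le m$. In the second it is the bound of \citet{Bohning92}: the sum is a variance and is at most $(\max_iv_i-\min_iv_i)^2/4\le\|v\|^2/2$.
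\end{proof}

\section{Extensions}

\subsection{Multivariate responses and linear mixed models}

The proofs of Proposition~\ref{prop:ascent} and Theorem~\ref{thm:main} use only that $\theta\mapsto\Omega(\theta)$ is linear and injective and that the orthant is closed and convex. Both results therefore hold when $\theta\ge0$ is replaced throughout by $\theta\in\mathcal C$ for any closed convex set $\mathcal C$, and the $V_i$ are merely symmetric.

This covers the multivariate response model $\Omega=\sum_i\Gamma_i\otimes V_i$ with $\Gamma_i\succeq0$ and linear mixed models with unstructured covariance matrices for their random effects. A fixed pattern of missing responses is handled by deleting rows and columns. In each case $m$ counts the free covariance parameters, $N$ is the effective rank of the resulting model, and \eqref{eq:qp} becomes a least squares problem with semidefinite constraints. The true and estimated $\Gamma_i$ may be singular.

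In this generality Assumption~\ref{as:rank} is sharp up to a factor $O(\ln n)$. Take $N_0$ independent copies of a normal vector of length $N_0+1$ whose covariance matrix has a free first row and column and is otherwise a multiple of the identity. Then $N\ge N_0=m-2$. Regression of the first coordinate on the others fits exactly with probability one, so the likelihood is unbounded.

\subsection{Large samples}

When $\Omega$ is too large to invert, traces are commonly estimated by simulation \citep{Matilainen13,Stein13,Loh15}. Our analysis gives a global guarantee for this practice. Suppose $V_i=Z_iZ_i^T$, so that $\tilde y\sim N(0,\Omega)$ can be simulated directly. Then $\tilde r=\Omega^{-1}\tilde y$ equals $G^{-T}\xi$ for a standard normal $\xi$, and $G$ is never needed.

Fix a number of iterations $T$, an integer $K\ge1$, and $\delta\in(0,1)$. At each iteration draw $K+2$ fresh vectors $\tilde r$. Use $K$ of them to replace $\tau_i$ by the average of $\tilde r^TV_i\tilde r$. Use one to form $M_{ij}=\tilde r^TV_i\Omega^{-1}V_j\tilde r$. Use the last in the power method
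\[
\lambda=2\Big(\frac{v^T\Omega v}{\tilde r^T\Omega\tilde r}\Big)^{1/(2\ell)},\qquad
v=[\Omega^{-1}\Omega(d)]^\ell\,\tilde r,\qquad \ell=\lceil\log_2(4T\sqrt n/\delta)\rceil .
\]
An iteration now involves $\Omega^{-1}$ only through $O(m+K+\ell)$ linear systems. Ascent is no longer guaranteed, but the global convergence survives.

\begin{theorem}\label{thm:mc}
Let Assumption~\ref{as:model} hold, fix the starting point, and suppose that $T\ge C\ln(\kappa nK)$ and $N\ge C[m\ln n+\ln(T/\delta)]$. With probability at least $1-\delta$, the global maximizer $\hat\theta$ exists and the Monte Carlo iterates satisfy
\[
|\theta^{(T)}-\hat\theta|_*^2\le C\,\frac{m+\ln(T/\delta)}{K}.
\]
\end{theorem}
\begin{proof}
Take $\eta=\eta_0/2$ and $\nu=m+\ln(T/\delta)$. Except with probability $\delta/4$, inequalities \eqref{eq:E1} and \eqref{eq:E2} hold on $\Theta$ and Theorem~\ref{thm:main} supplies $\hat\theta\in\mathcal B$. Given the data and the past, each of the following three events fails with probability at most $\delta/(4T)$ at a given iteration.

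First, \eqref{eq:E3} holds for the fresh $M$, by Lemma~\ref{lem:uniform}. Second, \eqref{eq:bracket} holds. Indeed $\lambda=2(\|W(d)^\ell\xi\|/\|\xi\|)^{1/\ell}$, and the component of $\xi/\|\xi\|$ along a dominant eigenvector of $W(d)$ has modulus below $2^{-\ell}$ with probability at most $2^{-\ell}\sqrt n$. Third, the error $\zeta$ in the estimate of $u$ satisfies
\[
\sup_{|h|_\theta=1}|\zeta^Th|\le C\sqrt{\nu/K}\le\eta\sqrt N .
\]
To see this, note that $-\zeta^Th$ is a centered quadratic form with matrix $K^{-1}I_K\otimes W(h)$. Its Frobenius norm is $K^{-1/2}$ and its spectral norm is at most $K^{-1}N^{-1/2}$. Since $\nu\le N$, the bound follows from Lemma~\ref{lem:tools}(a) applied to a $\frac12$-net of the sphere $|h|_\theta=1$ with at most $5^m$ points.

On the intersection of all these events, \eqref{eq:E1}--\eqref{eq:E3} hold at each iterate with $u+\zeta$ in place of $u$ and $\eta_0$ in place of $\eta$. Lemmas~\ref{lem:one} and~\ref{lem:entry} use only these inequalities at the current iterate, together with \eqref{eq:bracket}. Hence the iterates enter the set $\mathcal B$ corresponding to $\eta_0$ within $O(1+\ln\kappa)$ steps and stay there. In \eqref{eq:contract} the upper bounds acquire the extra term $\zeta^T\hat e$, so that
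\[
|\theta^+-\hat\theta|_*\le\tfrac12|\theta-\hat\theta|_*+C\sqrt{\nu/K}.
\]
The distance on entry is at most $\sqrt n$, and $O(\ln(nK))$ further steps finish the proof.
\end{proof}

An estimator attaining the Cram\'er-Rao bound has mean squared error $2m$ in the norm $|\cdot|_*$. Apart from the logarithmic term, the Monte Carlo error is thus a fraction $O(1/K)$ of that benchmark.

\section{Three examples}

The next result bounds the effective rank for balanced layouts, unbalanced crossed layouts, and genetic models with many kinship matrices.

\begin{proposition}
(a) If the $V_i$ commute and each joint eigenspace has dimension at least $N_0$, then $N\ge N_0$.

(b) Let $V_m=I$, $\|V_i\|=1$ for all $i$, and $0<\mu\le1$. Suppose the common null space of $V_1,\ldots,V_{m-1}$ has dimension at least $N_0\ge1$. Suppose also that for each $i<m$ there is an $N_0$-dimensional subspace on which $v^TV_iv\ge\mu\|v\|^2$ and $V_jv=0$ for $j\notin\{i,m\}$. Then $N\ge\mu^2N_0/(4m^2)$.

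(c) Let $V_m=I$ and $V_i=Z_iZ_i^T/p$ for $i<m$, where the $Z_i$ are independent $n\times p$ matrices of independent standard normal entries. If $m\le n$ and $p\ge Cn$, then $N\ge cn$ with probability at least $1-Ce^{-cn}$.
\end{proposition}
\begin{proof}
(a) Every eigenvalue of $W(h)$ has multiplicity at least $N_0$.

(b) On $\Theta$ we have $\theta_m>0$. Put $\alpha_m=|h_m|/\theta_m$ and $\alpha_i=|h_i|/(\theta_i+\theta_m)$ for $i<m$. Since $(\theta_i+\theta_m)V_i\preceq\Omega$ for $i<m$, we have $\|h\|_\theta\le\sum_i\alpha_i$. The quotient $|v^T\Omega(h)v|/v^T\Omega v$ equals $\alpha_m$ on the common null space and is at least $\mu\alpha_i-\alpha_m$ on the $i$th subspace. By the Courant-Fischer theorem, the $N_0$th largest singular value $\sigma$ of $W(h)$ is at least each of these numbers. Hence $\|h\|_\theta\le2m\sigma/\mu$, while $|h|_\theta^2\ge N_0\sigma^2$.

(c) For $h\in\R^{m-1}$ let $E(h)=\sum_{i<m}h_i(V_i-I)$. For fixed unit vectors $h$ and $v$, the variable $v^TE(h)v$ is a centered normal quadratic form whose matrix has Frobenius norm $p^{-1/2}$ and spectral norm at most $p^{-1}$. Lemma~\ref{lem:tools}(a) and nets of size $e^{O(n)}$ on the two spheres give, except with probability $Ce^{-cn}$,
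\begin{equation}\label{eq:Eop}
\|E(h)\|\le C\sqrt{n/p}\;\|h\|\quad\text{for all }h .
\end{equation}
When $p/n$ is large enough this implies $\|V_i-I\|\le1/2$, so every $\Omega(\theta)$ has condition number at most $3$. It therefore suffices to show that $\|H\|_F^2\ge cn\|H\|^2$ for $H=\alpha I+E(h)$ with $\alpha\in\R$ and $\|h\|=1$.

Split the rows into halves, and let $E_{12}(h)$ be the upper off-diagonal block of $E(h)$. Condition on the upper halves of the $Z_i$, and suppose the leading blocks of the $V_i$ dominate $I/2$. The columns of $E_{12}(h)$ are then independent centered normal vectors with covariance at least $I/(2p)$. Hence $\|E_{12}(h)\|_F\ge cn/\sqrt p$ except with probability $2e^{-cn^2}$. By \eqref{eq:Eop} the map $h\mapsto\|E_{12}(h)\|_F$ has Lipschitz constant $Cn/\sqrt p$, so a net of size $e^{O(n)}$ makes the lower bound uniform over unit $h$.

If $|\alpha|\le2\|E(h)\|$, then $\|H\|\le C\sqrt{n/p}$ and $\|H\|_F\ge cn/\sqrt p$. Otherwise all singular values of $H$ lie within a factor $3$ of one another. The desired inequality holds in both cases.
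\end{proof}

Part (a) shows that in balanced ANOVA $N$ is at least the smallest number of degrees of freedom of a stratum. Part (b) applies to crossed factors with unequal counts and empty cells. There $\mu$ bounds from below the $N_0$th eigenvalue of each factor's information matrix, adjusted for the other factors and divided by the size of its largest level. Under part (c), Theorem~\ref{thm:main} allows $m$ up to $cn/\ln n$. It does so for arbitrarily many markers $p$, even though all the kinship matrices approach the identity as $p$ grows.

\section{Discussion}

For designs of large effective rank, neither nonconcavity nor ill conditioning makes REML hard to compute. One algorithm can combine the ascent property and order of cost of MM with the speed of Fisher scoring, and it needs no special starting value.

The results have limits. Components of very small rank, such as the gene-level kernels in the sequencing example of \citet{Zhou15}, violate Assumption~\ref{as:rank}, and for them only Proposition~\ref{prop:ascent} applies. The same is true of misspecified covariance models. Our operation counts assume exact arithmetic and exact solution of the linear systems and of problem \eqref{eq:qp}. We have not optimized the constants, and we report no numerical experiments. The lower bounds concern unaccelerated algorithms and do not cover quasi-Newton extrapolation.

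One natural question remains open. The step length \eqref{eq:step} makes the average information algorithm monotone, but $A$ is biased for $F$ away from the truth, so the proof of Lemma~\ref{lem:one} does not apply to it. We do not know whether that algorithm also converges globally in logarithmically many iterations.

\end{document}
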